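\documentclass[twocolumn]{autart}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{booktabs}
\usepackage[authoryear]{natbib}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\atanh}{atanh}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Zint}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\pos}[1]{\left[#1\right]_{+}}

\begin{document}

\begin{frontmatter}

\title{Sharp Network-Independent Leader-Following Bounds with
Event-Based Broadcasting and a Common Clock}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies how accurately a directed network can follow a moving
leader when each node broadcasts only its own state, and only after that state
has changed by a fixed threshold. We consider scalar first-order followers with
unknown dynamics, a common clock, delay-free links, and a leader that its
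neighbors can recognize. We construct a protocol whose bounds on errors, inputs,
and broadcast counts are the same on all leader-rooted graphs. Each follower
waits just short of its threshold and relays the leader's motion through the
instant at which it crosses. For a common threshold $c$, any $\epsilon>0$, and a
known bound on the leader's speed, all tracking errors are below
$(3/2+\epsilon)c$ after a prescribed time. From that time on, no follower's
broadcast count exceeds the leader's, and single-integrator inputs are at most
$1+\epsilon$ times the speed bound. If the speed bound is unknown, the errors are
eventually below $(5/2+\epsilon)c$. Neither $3/2$ nor $5/2$ can be reduced by a
deterministic protocol that keeps the follower speeds bounded independently of
the network. Under the existing prescribed performance protocol for this trigger,
the error can be exponential in the number of followers.
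\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

In leader-following consensus, a trajectory that only a few agents observe must
be reproduced by a whole network \citep{Ren2008}. Event-based sampling
\citep{Astrom2002,Tabuada2007} lowers the communication cost of such tasks
\citep{Dimarogonas2012,Nowzari2019}. Its simplest form is the send-on-delta rule
\citep{Miskowicz2006}, under which a node transmits once its state is a given
distance from the last transmitted value. \citet{Seyboth2013} applied rules of
this type to average consensus. The rule needs no information about the
neighbors, but it also prevents a node from forwarding what it hears, since the
node can speak only after its own state has moved. Sampling errors and lags
therefore tend to accumulate from hop to hop.

Prescribed performance control (PPC) \citep{Bechlioulis2008,Bechlioulis2014} and
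funnel control \citep{Ilchmann2002} keep an error inside an envelope chosen in
advance. Distributed versions typically place the envelope on neighborhood
disagreements and recover the tracking error by inverting the pinned Laplacian
\citep{Bechlioulis2017,Peng2026}. Event-triggered PPC consensus schemes are
available for undirected graphs \citep{Hu2024,Xu2025} and for a continuously
available leader \citep{Wang2024}, with triggers that involve relative or
neighboring quantities. \citet{Schaa2026} trigger the input updates of a funnel
controller for a single plant.

The closest result is that of \citet[Theorem~6]{Gkesoulis2026}. They obtain
performance bounds for single integrators on leader-rooted directed graphs when
all nodes, the leader included, use the send-on-delta rule. Their
leader-following bound contains the inverse of the smallest singular value of
the pinned Laplacian, as well as a correction that depends on the unknown speed
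of the leader. The dependence on the graph is real: we give a graph with $N$
followers and in-degree at most two on which their protocol has a permanent
error of $2^{N-2}$ thresholds, for every choice of gains. This raises the
question of the best accuracy that the trigger allows.

We answer this question for followers that share a clock and, if adjacent to the
leader, can recognize it. The trigger and the messages are left unchanged. A PPC
loop holds each follower next to one of its triggering levels, so that a very
small motion produces a broadcast. The time slot of that broadcast tells the
out-neighbors which way the leader has moved. Several ingredients are known.
Signaling through control actions goes back to \citet{Witsenhausen1968}, and the
information carried by event times was studied for single loops by
\citet{Kofman2006} and \citet{Khojasteh2020}. Relaying a pulse layer by layer,
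and reading one's distance to the source from its arrival time, is the beep-wave
technique of \citet{Ghaffari2013}; see also \citet{Czumaj2019}. In our setting
each pulse must be produced by moving the very state that has to track the
leader. The difficulty is to do so at a bounded speed, at an unknown depth, and
with the least possible loss of accuracy.

The paper makes three contributions: (i) a protocol for unknown scalar
first-order followers whose error, input, inter-event time, and broadcast count
bounds do not depend on the graph, with no restriction on the initial errors;
(ii) for a common threshold $c$, an accuracy arbitrarily close to $3c/2$ after a
prescribed time when a bound on the leader's speed is known, and an eventual
accuracy arbitrarily close to $5c/2$ when it is not; and (iii) lower bounds
showing that both constants are optimal among deterministic protocols with
network-independent follower speeds. To our knowledge, the optimal
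network-independent accuracy for this trigger has not been determined before.

Section~\ref{sec:problem} sets up the model and Section~\ref{sec:design}
describes the protocol. The upper and lower bounds are proved in
Section~\ref{sec:analysis}. Section~\ref{sec:example} evaluates the guarantees on
an example, and Section~\ref{sec:conclusion} closes the paper.

\section{Problem Formulation}
\label{sec:problem}

\subsection{Notation and Preliminaries}

We write $\pos{r}:=\max\{r,0\}$ and denote the all-ones vector by $\one_N$. The
graph notation is that of \citet{Gkesoulis2026}. Node $0$ is the leader,
$i,j\in\mathcal V:=\{1,\ldots,N\}$ are followers, and $q$ stands for any node.
Follower $i$ hears follower $j$ if $a_{ij}>0$ and hears the leader if $b_i>0$.
All other weights, including $a_{ii}$, are zero. Set $h_i:=\sum_ja_{ij}+b_i$,
$H:=\diag(h_1,\ldots,h_N)$, and $W:=H-[a_{ij}]$, and let $\mathcal Q_i$ be the
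set of in-neighbors of $i$. The \emph{depth} $d_i$ is the length of a shortest
directed path from the leader to $i$. Followers of depth one are called
\emph{pinned}. A follower of depth $d\geq2$ has an in-neighbor of depth $d-1$
and none of smaller depth. Piecewise constant signals are right-continuous.

\subsection{Leader-Following Consensus Problem}

The leader follows a trajectory $z_0(t)\in\R$, and the followers obey
\begin{equation}
\dot z_i=f_i(t,z_i)+g_i(t,z_i)u_i,\qquad z_i,u_i\in\R.
\label{eq:dynamics}
\end{equation}
Single integrators correspond to $f_i\equiv0$ and $g_i\equiv1$.

\begin{assum}\label{ass:graph}
The directed graph is fixed, and every follower is reachable from the leader.
\end{assum}

\begin{assum}\label{ass:leader}
The trajectory $z_0$ is Lipschitz with a constant $\bar v_0>0$, which the
controllers need not know.
\end{assum}

\begin{assum}\label{ass:dynamics}
The unknown functions $f_i,g_i$ are continuous and locally Lipschitz in $z_i$.
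For each compact $\mathcal K\subset\R$, there are constants $\bar f_i$ and
$\underline g_i>0$ with $\abs{f_i}\leq\bar f_i$ and $g_i\geq\underline g_i$ on
$[0,\infty)\times\mathcal K$.
\end{assum}

\begin{assum}\label{ass:information}
Broadcasts arrive without delay, the followers have access to a common time $t$,
and pinned followers can tell the leader's broadcasts from the others.
\end{assum}

Assumptions~\ref{ass:graph}--\ref{ass:dynamics} include the setting of
\citet{Gkesoulis2026}, where the followers are single integrators and the leader
is also bounded and continuously differentiable.
Assumption~\ref{ass:information} is compatible with their model, which has
instantaneous links and a common initial time. However, their controller does not
rely on accurate clocks or on identifying the leader, whereas ours does.

Denote the initial tracking errors by $x_i:=z_i(0)-z_0(0)$ and the neighborhood
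disagreements by
\begin{equation}
e_i:=\sum_{j=1}^Na_{ij}(z_i-z_j)+b_i(z_i-z_0).
\label{eq:e}
\end{equation}
We seek controllers that use only the time, the local state, and the received
broadcasts, and that bring all $\abs{z_i-z_0}$ below the smallest possible level.
Neither the controllers nor the bounds on tracking errors, inputs, and broadcast
counts may depend on $N$ or on the graph.

\section{Control Design}
\label{sec:design}

We start with the broadcasting rule, which is exactly that of
\citet{Gkesoulis2026}. Node $q$ has a threshold $c_q>0$ and broadcasts its state
at $t_q^0:=0$ and at
\begin{equation}
t_q^{\ell+1}:=\inf\bigl\{t>t_q^\ell:
|z_q(t)-z_q(t_q^\ell)|\geq c_q\bigr\}.
\label{eq:trigger}
\end{equation}
Nothing else is ever transmitted. Let $\hat z_q(t)$ be the latest broadcast value
and $\mathcal N_q(t)$ the number of broadcasts in $(0,t]$. By continuity of the
states,
\begin{equation}
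\abs{z_q-\hat z_q}<c_q,\qquad
\hat z_q\in\Lambda_q:=z_q(0)+c_q\Zint.
\label{eq:lattice}
\end{equation}
Thus, a node broadcasts only at points of its own lattice $\Lambda_q$.

\citet{Gkesoulis2026} apply a barrier feedback to the sampled disagreement
$\hat e_i:=\sum_ja_{ij}(z_i-\hat z_j)+b_i(z_i-\hat z_0)$. Let
$\Delta_i:=\sum_ja_{ij}c_j+b_ic_0$ and
$\rho_i(t):=(\rho_i^0-\rho_i^\infty)\exp(-\ell_it)+\rho_i^\infty$, where
$\rho_i^0>\rho_i^\infty>0$, $\ell_i>0$, and $\abs{e_i(0)}<\rho_i^0$. With
unindexed symbols denoting stacked vectors, their a priori bounds are
\begin{align}
\abs{e_i(t)}&<\rho_i(t)+\Delta_i+\bar s_i,
\label{eq:old_local}\\
\|z(t)-\one_Nz_0(t)\|_2&\leq
\frac{\|\rho(t)+\Delta+\bar s\|_2}{\sigma_{\min}(W)},
\label{eq:old_global}
\end{align}
where $\bar s_i\geq\abs{\mathcal Q_i}\Delta_i$ depends on the inter-event times of
the in-neighbors. Their feedback satisfies $u_i\hat e_i\leq0$, and this sign
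property alone can cause very large errors.

\begin{exmp}\label{ex:exponential}
Take $N\geq3$ single integrators, a common threshold $c$, and unit-weight edges
$i-1\to i$ for $1\leq i\leq N$ and $N\to i$ for $1\leq i<N$. All nodes start at
zero. The leader rises monotonically to $Z:=2^{N-2}c$ and stays there. Suppose
that $u_i\hat e_i\leq0$ for all $i$. Up to the first post-initial broadcast of
follower $N-1$, we have $\hat e_N=z_N$ and hence $z_N=\hat z_N=0$. Then
$\hat e_i=2z_i-\hat z_{i-1}$ for $i<N$, and induction on $i$ gives
$0\leq z_i\leq2^{-i}Z$. In particular, $0\leq z_{N-1}\leq c/2$, so that broadcast
never occurs. Follower $N$ is left with the error $2^{N-2}c$.
\end{exmp}

In view of Example~\ref{ex:exponential}, our followers do not average the
received values. They share $c_0$ and three design parameters: a tolerance
$\varepsilon\in(0,1)$, a settling time $T>0$, and a nominal speed $v_\star>0$.
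Follower $i$ generates a reference $r_i$ and a performance function $\gamma_i>0$,
both continuous and piecewise affine. For any $K_i>0$, it applies
\begin{equation}
u_i:=\dot r_i-K_i\atanh(\xi_i),\qquad
\xi_i:=\frac{z_i-r_i}{\gamma_i}.
\label{eq:control}
\end{equation}
This is the approximation-free PPC law of \citet{Bechlioulis2014} with a
feedforward term. For $d=1,2,\ldots$, let
\begin{equation}
\omega_d:=\frac1{d(d+1)},\qquad
\gamma_{i,d}:=\frac{\varepsilon\omega_d}{16}\min\{c_i,c_0\}.
\label{eq:margins}
\end{equation}
Initially, $r_i(0):=z_i(0)$ and $\gamma_i(0):=\gamma_{i,1}$. Both signals are held
constant except as described below.

\emph{Maneuvers:} For $\sigma\in\{-1,1\}$, follower $i$ is \emph{armed at}
$p=\hat z_i+\sigma c_i$ if $r_i=p-\sigma\gamma_i$. It is \emph{released} if
$\abs{r_i-\hat z_i}\leq\gamma_i$. An armed follower \emph{fires} in a given time
interval by moving $r_i$ at constant speed to $p+\sigma\gamma_i$ during the first
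half of that interval. A released follower with sample $p$ \emph{transfers to}
$p'\in\Lambda_i\setminus\{p\}$ by moving $r_i$ at constant speed, during the
whole interval, to $p'-\sgn(p'-p)\gamma_i$. We will show that firing produces
exactly one broadcast and releases the follower, and that a transfer arms it
at $p'$.

\emph{Rounds:} A \emph{slot} is a time interval $[a,a+\delta)$. Its $d$th
\emph{window} is
\[
\Bigl[a+\delta-\frac{\delta}{d},\ a+\delta-\frac{\delta}{d+1}\Bigr),
\]
which has length $\omega_d\delta$. A \emph{round} consists of several consecutive
slots and begins with all followers armed. The pinned followers select at most
one slot and fire in its first window. A follower of depth $d\geq2$ fires in
window $d$ of a slot if it has received a broadcast in window $d-1$ of that slot.
After firing, a follower ignores the rest of the round.

\emph{Start-up:} Divide $[0,T/2)$ into five equal slots $I_1,\ldots,I_5$.
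\begin{enumerate}
\item[(S1)] During $I_1$, follower $i$ transfers to $z_i(0)+c_i$.

\item[(S2)] During $I_2$, the followers learn their depths. A follower that has not
yet fired enters window $d$ with $\gamma_i=\gamma_{i,d}$. If it is pinned and
$d=1$, or if $d\geq2$ and it received a broadcast in window $d-1$, it records the
depth $d$, freezes $\gamma_i$ permanently, and fires in window $d$. Otherwise, it
lowers $\gamma_i$ affinely to $\gamma_{i,d+1}$ over the window, while keeping
$r_i=z_i(0)+c_i-\gamma_i$.

\item[(S3)] During $I_3$, the pinned followers send the integer
$w:=\lfloor z_0(0)/(\varepsilon c_0)\rfloor$. They write it as a sign bit, the
binary digits of $\abs w$, and an end mark. This gives a word of length
$J\leq3+\log_2(1+\abs w)$ over three letters. For $j=1,\ldots,J$, the $j$th window
of $I_3$ is cut into four equal parts. In the first part, each follower transfers
to the point of $\{z_i(0),z_i(0)+c_i\}$ other than $\hat z_i$. The other three
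parts are the slots of a round, in which the slot assigned to the $j$th letter is
selected. After the end mark, each follower sets $y_0:=\varepsilon c_0w$.

\item[(S4)] Let $p_{i,0}$ be the point of $\Lambda_i$ nearest to $y_0$. Here and
below, ties are broken upward. If $p_{i,0}=\hat z_i$, follower $i$ transfers to
the other point of $\{z_i(0),z_i(0)+c_i\}$ during $I_4$ and fires in window $d_i$
of $I_5$.

\item[(S5)] During $[T/2,T]$, follower $i$ transfers to $p_{i,0}$.
\end{enumerate}

\emph{Tracking:} From $T_0:=T$ on, time is divided into frames $[T_k,T_{k+1})$. All
followers store an integer $M_k$ and a duration $\tau_k$, initialized by
\[
M_0:=0,\qquad \tau_0:=\frac{c_0}{\lambda v_\star},\qquad
\lambda:=1+2\varepsilon.
\]
Their common estimate of the leader is $y_k:=y_0+c_0M_k$. The pinned followers
also know the integer
\[
m(t):=\frac{\hat z_0(t)-z_0(0)}{c_0}
\]
and the shortest gap $\vartheta(t)$ between consecutive leader broadcasts in
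$[0,t]$, with $\vartheta(t):=+\infty$ if there is no such gap. At $T_k$, they set
$\nu_k:=1$ if $\vartheta(T_k)<\lambda\tau_k$ and $\nu_k:=0$ otherwise, and
\begin{equation}
\sigma_k:=
\begin{cases}
\sgn(m(T_k)-M_k),&m(T_k)\neq M_k,\\
\nu_k,&m(T_k)=M_k.
\end{cases}
\label{eq:sigma}
\end{equation}
The frame opens with a round of four slots of length $\varepsilon\tau_k/4$, one
for each pair in $\{-1,1\}\times\{0,1\}$.

If $\sigma_k=0$, which implies $\nu_k=0$, no slot is selected and the frame is
\emph{idle}. It ends at $T_{k+1}:=T_k+\varepsilon\tau_k$, with
$p_{i,k+1}:=p_{i,k}$. Otherwise, the slot of $(\sigma_k,\nu_k)$ is selected and the
frame is \emph{active}. It ends at $T_{k+1}:=T_k+(1+\varepsilon)\tau_k$. In both
cases, each follower updates
\begin{equation}
M_{k+1}:=M_k+\sigma_k,\qquad \tau_{k+1}:=2^{-\nu_k}\tau_k
\label{eq:update}
\end{equation}
at the end of the round. During the remaining time $\tau_k$ of an active frame,
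follower $i$ transfers to the point $p_{i,k+1}$ of $\Lambda_i\setminus\{p_{i,k}\}$
nearest to $y_{k+1}$.

\begin{rem}
With equal thresholds, an active frame is simple. The follower fires at $p_{i,k}$,
moves by about one threshold in the direction $\sigma_k$, and stops just before
the next broadcast would be triggered. The broadcast value is one step old, and the
new information is in the slot. Unpinned followers use only reception times, and
the weights $a_{ij}$ play no role.
\end{rem}

\section{Stability and Performance Analysis}
\label{sec:analysis}

To state the main result, let $\mu(t):=\min\{1,\pos{2-2t/T}\}$, which vanishes for
$t\geq T$, and define
\[
(\kappa_i,n_i):=
\begin{cases}
(c_i/2,\ \lceil c_0/c_i\rceil),&c_i\leq c_0,\\
(c_i,\ 2),&c_i>c_0.
\end{cases}
\]
Set $\hat v:=v_\star$ if $\bar v_0\leq v_\star$ and $\hat v:=2\bar v_0$ otherwise,
and let
\begin{align*}
E_i&:=(1+4\varepsilon)c_0+\kappa_i,\qquad
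U_i:=\lambda\hat v\,n_ic_i/c_0,\\
E_{ij}&:=2\max\{\kappa_i,\kappa_j\}+\varepsilon c_0.
\end{align*}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:graph}--\ref{ass:information} hold. For arbitrary initial
states and thresholds, system~\eqref{eq:dynamics} with the
trigger~\eqref{eq:trigger} and the protocol of Section~\ref{sec:design} has a
unique solution, which is complete and non-Zeno. For all $i,j\in\mathcal V$ and
$t\geq0$,
\begin{align}
\abs{z_i(t)-z_0(t)-\mu(t)x_i}&<E_i+s(t),
\label{eq:tracking}\\
\abs{z_i(t)-z_j(t)-\mu(t)(x_i-x_j)}&<E_{ij},
\label{eq:pairwise}
\end{align}
where $s\geq0$ depends only on the leader and on $c_0,\varepsilon,T,v_\star$.
Moreover:
\begin{enumerate}
\item[(a)] For all $t\geq0$,
\begin{equation}
s(t)\leq3c_0+\bar v_0\Bigl(T+\frac{4c_0}{v_\star}\Bigr),
\label{eq:s_bound}
\end{equation}
and $s(t)\leq c_0$ for all sufficiently large $t$. If $\bar v_0\leq v_\star$, then
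$s(t)=0$ for all sufficiently large $t$. If, in addition, $\bar v_0T\leq c_0/2$,
then $s\equiv0$.

\item[(b)] On $[T,\infty)$, we have $\abs{\dot r_i}\leq U_i$, and the broadcasts of
follower $i$ are at least $(1-\varepsilon)c_i/U_i$ apart. For $t\geq T$,
\begin{gather}
\mathcal N_i(T)\leq J+3+\frac{\abs{x_i}+\varepsilon c_0}{c_i},
\label{eq:count_start}\\
\mathcal N_i(t)-\mathcal N_i(T)\leq
n_i\Bigl(\mathcal N_0(t)+2\log_2\frac{\hat v}{v_\star}\Bigr).
\label{eq:count}
\end{gather}

\item[(c)] If $z_0$ is bounded, then $z_i$, $r_i$, and $u_i$ are bounded on
$[0,\infty)$ by constants that do not depend on the graph. For single integrators,
$u_i=\dot r_i$, and $u_i$ has such a bound even if $z_0$ is unbounded.
\end{enumerate}
\end{thm}

\begin{pf}
\emph{Invariance of the local envelope:} Consider an interval $[0,t']$ on which
$r_i$ and $\gamma_i$ have been defined, with finitely many affine pieces and slopes
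at most $R_i$ in magnitude. Take $\bar f_i,\underline g_i$ from
Assumption~\ref{ass:dynamics} for a compact interval containing all values of
$r_i\pm\gamma_i$. While $\abs{\xi_i}<1$,
\begin{equation}
\frac{\gamma_i}{g_i}\dot\xi_i
=\frac{f_i-\dot r_i-\dot\gamma_i\xi_i}{g_i}+\dot r_i-K_i\atanh(\xi_i).
\label{eq:xi}
\end{equation}
Hence, $\xi_i\dot\xi_i<0$ whenever $K_i\abs{\atanh(\xi_i)}$ exceeds
$\Gamma_i:=R_i+(\bar f_i+2R_i)/\underline g_i$. Since $\xi_i(0)=0$, it follows that
$\abs{\xi_i}\leq\tanh(\Gamma_i/K_i)<1$. The vector field is piecewise continuous in
time and locally Lipschitz in the state. The solution therefore exists and is
unique on $[0,t']$, and
\begin{equation}
\abs{z_i-r_i}<\gamma_i,\qquad \abs{u_i}\leq R_i+\Gamma_i.
\label{eq:tube}
\end{equation}
For a single integrator, $\xi_i\equiv0$ solves \eqref{eq:xi}, so $u_i=\dot r_i$.

\emph{Effect of the maneuvers:} By \eqref{eq:margins},
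\begin{equation}
2\gamma_i\leq\frac{\varepsilon}{16}\min\{c_i,c_0\}.
\label{eq:gamma_small}
\end{equation}
While a follower is armed at $p$, \eqref{eq:tube} places $z_i$ strictly between
$p-2\sigma\gamma_i$ and $p$, also when $\gamma_i$ is being lowered in (S2). While it
is released, $\abs{z_i-\hat z_i}<2\gamma_i$. It broadcasts in neither case.

During firing, $\abs{z_i-p}<2\gamma_i$, and $z_i$ starts and ends strictly on
opposite sides of $p$. There is thus exactly one broadcast. It has the value $p$,
occurs in the interior of the first half of the interval, and leaves the follower
released. Firing in window $d$ of a slot of length $\delta$, with
$\gamma_i=\gamma_{i,d}$, requires the speed
\begin{equation}
\abs{\dot r_i}=\frac{4\gamma_{i,d}}{\omega_d\delta}
\leq\frac{\varepsilon c_i}{4\delta}.
\label{eq:fire_speed}
\end{equation}

Next, consider a transfer from $p$ to $p'>p$; the other case is symmetric. The
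reference increases, by at most $p'-p$. The inequality $r_i\geq\hat z_i-\gamma_i$
holds at the start and at each broadcast, and hence throughout. Consequently,
$z_i>\hat z_i-2\gamma_i$, and no broadcast lowers the sample. Also, $z_i<p'$
throughout, and $z_i>p'-c_i$ at the end. By \eqref{eq:lattice}, the final sample is
$p'-c_i$. A transfer therefore arms the follower at $p'$ and produces
$\abs{p'-p}/c_i-1$ broadcasts, none of them at its final instant.

\emph{Correctness of the signaling:} In (S2), precisely the pinned followers fire in
window $1$. Suppose that, for each $d'<d$, precisely the followers of depth $d'$
fire in window $d'$. The followers that have not yet fired have depth at least $d$.
Among them, exactly those of depth $d$ receive a broadcast in window $d-1$. By
induction, each follower records its true depth, and $\gamma_i=\gamma_{i,d_i}$ from
then on.

Now consider a round. All pinned followers select the same slot, or none, because
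they compute the selection from the same leader broadcasts and the same stored
values. Unpinned followers do not hear the leader. In a slot that is not selected,
no follower fires in window $1$, and by induction none fires in a later window. In
the selected slot, induction shows that all followers of depth $d$ fire in window
$d$. Hence, every follower knows the selection before the round ends. At that
point, all followers are released if a slot was selected, and all are still armed
otherwise.

It follows that every maneuver in (S1)--(S5) starts from the required condition,
that all followers decode $w$, and that follower $i$ is armed at $p_{i,0}$ at time
$T$. By induction on $k$, all followers hold the same $T_k,M_k,\tau_k$, and follower
$i$ is armed at $p_{i,k}$ at time $T_k$. In particular, the sequences
$T_k,M_k,\tau_k$ do not depend on the graph.

\emph{Lattice offsets:} We claim that
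\begin{equation}
\abs{p_{i,k}-y_k}\leq\kappa_i,\qquad
\abs{p_{i,k+1}-p_{i,k}}\leq n_ic_i.
\label{eq:offsets}
\end{equation}
Let $c_i\leq c_0$. The points of $\Lambda_i$ nearest to $y$ and to $y\pm c_0$ differ
by at least $\lfloor c_0/c_i\rfloor\geq1$ and at most $\lceil c_0/c_i\rceil$ lattice
steps. By induction, $p_{i,k}$ is always the point of $\Lambda_i$ nearest to $y_k$,
and \eqref{eq:offsets} follows. Now let $c_i>c_0$. At least two lattice points lie
within $c_i$ of any real number, which gives the first inequality. Then
$\abs{p_{i,k+1}-p_{i,k}}\leq2c_i+c_0<3c_i$, which gives the second.

\emph{Completeness and exclusion of Zeno behavior:} Leader broadcasts are at least
$c_0/\bar v_0$ apart. Thus, $\tau_k$ is halved only if
$\tau_k>c_0/(\lambda\bar v_0)$, which never happens when $\bar v_0\leq v_\star$.
Therefore,
\begin{equation}
\tau_k\geq\frac{c_0}{\lambda\hat v},\qquad
\sum_k\nu_k\leq\log_2\frac{\hat v}{v_\star}.
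\label{eq:tau}
\end{equation}
In particular, $T_k\to\infty$. Since the depths and $J$ are finite, every bounded
interval contains finitely many decisions, affine pieces, and broadcasts. Applying
the first step between successive decision instants yields a unique, complete,
non-Zeno solution.

\emph{Representation of the errors:} Define a continuous function $M(t)$ as follows.
It is zero on $[0,T]$, equals $M_k$ during the round of frame $k$, and moves affinely
from $M_k$ to $M_{k+1}$ during the transfer of an active frame. Then
\begin{align}
z_i={}&\mu\,\bigl(z_i(0)+\alpha_i\bigr)+(1-\mu)(y_0+\beta_i)
\nonumber\\
&+c_0M+\eta_i
\label{eq:representation}
\end{align}
for some functions with $0\leq\alpha_i\leq c_i$, $\abs{\beta_i}\leq\kappa_i$, and
$\abs{\eta_i}\leq2\gamma_i$. Indeed, on $[0,T/2]$ the reference stays within
$\gamma_i$ of $[z_i(0),z_i(0)+c_i]$. On $[T/2,T]$, it moves affinely to a point
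within $\gamma_i$ of $p_{i,0}$. In frame $k$, it stays within $\gamma_i$ of $p_{i,k}$
during the round and, if the frame is active, then moves affinely to a point within
$\gamma_i$ of $p_{i,k+1}$. Together with \eqref{eq:tube} and \eqref{eq:offsets}, this
gives \eqref{eq:representation}.

Both $\abs{\alpha_i-\alpha_j}$ and $\abs{\beta_i-\beta_j}$ are at most
$2\max\{\kappa_i,\kappa_j\}$. Subtracting two instances of \eqref{eq:representation}
and using \eqref{eq:gamma_small} proves \eqref{eq:pairwise}.

Let $\zeta:=(z_0-z_0(0))/c_0$, so that $\abs{\zeta-m}<1$. Since
$\abs{y_0-z_0(0)}<\varepsilon c_0$, \eqref{eq:representation} gives
\begin{align*}
\abs{z_i-z_0-\mu x_i}<{}&c_0\abs{\zeta-M}+2\varepsilon c_0\\
&+\mu c_i+(1-\mu)\kappa_i.
\end{align*}
For $t<T$, we have $c_0\abs{\zeta-M}\leq\bar v_0t$. Since also
$\kappa_i\leq c_i\leq\kappa_i+c_0/2$, inequality \eqref{eq:tracking} holds with
\begin{equation}
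s(t):=
\begin{cases}
\pos{\bar v_0t-c_0/2},&t<T,\\
c_0\pos{\abs{\zeta(t)-M(t)}-\lambda},&t\geq T.
\end{cases}
\label{eq:s}
\end{equation}

\emph{Uniform bound on the backlog:} Let $L_k$ be the number of leader broadcasts in
$(T_k,T_{k+1}]$, and set
\[
B_k:=\abs{m(T_k)-M_k},\quad D_k:=\abs{m(T_k)-M_{k+1}}.
\]
By \eqref{eq:sigma} and \eqref{eq:update},
\begin{equation}
B_{k+1}\leq D_k+L_k,\quad
D_k=\begin{cases}B_k-1,&B_k\geq1,\\ \nu_k,&B_k=0.\end{cases}
\label{eq:backlog}
\end{equation}
Thus, $D_{k+1}\leq\max\{D_k+L_k-1,1\}$, and by induction
\[
D_k\leq B_0+1+\sum_{l<k}\pos{L_l-1},
\]
where $B_0\leq\mathcal N_0(T)\leq\bar v_0T/c_0$.

If $L_l\geq2$, then $\vartheta(T_{l+1})<\lambda\tau_l$, and so
$\tau_{l+2}\leq\tau_l/2$. Each of the values $\tau_0,\tau_0/2,\tau_0/4,\ldots$ is
therefore taken by $\tau_l$ in at most two frames with $L_l\geq2$. Since
$\pos{L_l-1}\leq\lambda\tau_l\bar v_0/c_0$,
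\[
\sum_l\pos{L_l-1}\leq\frac{4\lambda\tau_0\bar v_0}{c_0}
=\frac{4\bar v_0}{v_\star}.
\]
For $t\in[T_k,T_{k+1}]$, we conclude that
\begin{align*}
\abs{m(t)-M(t)}&\leq L_k+D_k+1\\
&\leq3+\frac{\bar v_0T}{c_0}+\frac{4\bar v_0}{v_\star}.
\end{align*}
With $\abs{\zeta-m}<1$ and \eqref{eq:s}, this proves \eqref{eq:s_bound}.

\emph{Removal of the backlog:} By \eqref{eq:tau}, there are $k_0$ and $\tau$ such
that $\nu_k=0$ and $\tau_k=\tau$ for all $k\geq k_0$. Since $T_k\to\infty$, all leader
broadcasts are then at least $\lambda\tau$ apart. If the $n$ frames starting with
frame $k_0$ are all active, they last $n(1+\varepsilon)\tau$ in total, and
\eqref{eq:backlog} gives
\[
0\leq B_{k_0+n}\leq B_{k_0}-n+1+\frac{n(1+\varepsilon)}{1+2\varepsilon}.
\]
This fails for large $n$. Hence, some frame $k_1\geq k_0$ is idle.

We have $M=m$, and so $\abs{\zeta-M}<1$, from $T_{k_1}$ until the next leader
broadcast, or forever if there is none. Let this broadcast occur at $t^*>T_{k_1}$,
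and let $k$ be the first index with $T_k\geq t^*$. The frames $k_1,\ldots,k-1$ are
idle, so
\[
T_k<t^*+\varepsilon\tau,\qquad T_{k+1}<t^*+\lambda\tau.
\]
There is no other leader broadcast in $[t^*,T_{k+1}]$. Thus, frame $k$ is active,
$M_{k+1}=m(T_{k+1})$, and frame $k+1$ is idle. The argument can now be repeated from
frame $k+1$. It shows that $\abs{m-M}\leq1$, and hence $s\leq c_0$, on
$[T_{k_1},\infty)$.

Suppose that $\bar v_0\leq v_\star$. Then $\tau=\tau_0$ and $\bar v_0\tau\leq c_0$. By
symmetry, let the broadcast at $t^*$ increase $m$. On $[t^*,T_{k+1}]$, we have
$\zeta-M\geq\zeta-m>-1$ and
\begin{align*}
\zeta(t)&\leq M_k+1+\frac{t-t^*}{\tau},\\
M(t)&\geq M_k+\frac{t-T_k-\varepsilon\tau}{\tau}
\geq M_k+\frac{t-t^*}{\tau}-2\varepsilon.
\end{align*}
Therefore, $\abs{\zeta-M}\leq\lambda$ and $s=0$ on $[T_{k_1},\infty)$. If also
$\bar v_0T\leq c_0/2$, then $s=0$ on $[0,T)$ and $m(T)=0$, so we may take
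$k_0=k_1=0$. This completes the proof of (a).

\emph{Speeds and broadcast counts:} In frame $k$, \eqref{eq:fire_speed} with
$\delta=\varepsilon\tau_k/4$, \eqref{eq:offsets}, and \eqref{eq:tau} give
$\abs{\dot r_i}\leq n_ic_i/\tau_k\leq U_i$. Between consecutive broadcasts after $T$,
the reference changes by at least $c_i-2\gamma_i\geq(1-\varepsilon)c_i$. This yields
the inter-event time bound.

Steps (S1)--(S4) produce at most $J+2$ broadcasts. The transfer in (S5) joins lattice
points at most $\abs{x_i}+\varepsilon c_0+3c_i/2$ apart, which proves
\eqref{eq:count_start}. Afterwards, follower $i$ broadcasts at most $n_i$ times in an
active frame and never in an idle one. Among the frames $l=0,\ldots,k$, let $P_k$
count the active ones with $B_l\geq1$ and $P_k'$ the active ones with $B_l=0$. Summing
\eqref{eq:backlog} gives
\[
0\leq D_k\leq\mathcal N_0(T_k)-P_k+P_k'.
\]
Hence, $P_k+P_k'\leq\mathcal N_0(T_k)+2P_k'$. Since $P_k'\leq\sum_l\nu_l$,
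\eqref{eq:tau} proves \eqref{eq:count}.

\emph{Boundedness:} In (S1)--(S4), every transfer joins adjacent lattice points, and
every transfer interval and slot has length at least $\omega_JT/40$. In window $d$ of
(S2), $\abs{\dot\gamma_i}\leq10\gamma_{i,d}/(\omega_dT)\leq10c_i/T$. With
\eqref{eq:fire_speed} and the length of the transfer in (S5), the slopes of $r_i$ and
$\gamma_i$ are bounded on $[0,T)$ by
\begin{equation}
\frac1T\max\bigl\{40J(J+1)c_i,\ 2\abs{x_i}+2\varepsilon c_0+3c_i\bigr\}.
\label{eq:start_speed}
\end{equation}
Afterwards, they are bounded by $U_i$. Neither bound involves the graph, which settles
the single-integrator case. If $z_0$ is bounded, then \eqref{eq:tracking},
\eqref{eq:s_bound}, and \eqref{eq:tube} confine $r_i\pm\gamma_i$ to a compact interval
that does not depend on the graph. The input bound in \eqref{eq:tube} then proves (c).
\end{pf}

For a common threshold, $\kappa_i=c/2$, $n_i=1$, and $\Delta_i=h_ic$.
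Theorem~\ref{thm:main} and \eqref{eq:e} then give the following.

\begin{cor}\label{cor:equal}
Under Assumptions~\ref{ass:graph}--\ref{ass:information}, let $c_q=c$ for all $q$.
Then $\abs{z_i(t)-z_0(t)}<(5/2+4\varepsilon)c$ for all sufficiently large $t$. If
$\bar v_0\leq v_\star$ and $T\leq c/(2v_\star)$, then, for all $t\geq0$,
\begin{align}
\abs{z_i(t)-z_0(t)}&<\mu(t)\abs{x_i}+\bigl(\tfrac32+4\varepsilon\bigr)c,
\label{eq:cor_tracking}\\
\abs{e_i(t)}&<\mu(t)\abs{e_i(0)}+\bigl(\tfrac32+4\varepsilon\bigr)\Delta_i.
\label{eq:cor_local}
\end{align}
In this case, no follower broadcasts more often than the leader on any interval
$(T,t]$, and single integrators satisfy $\abs{u_i(t)}\leq(1+2\varepsilon)v_\star$ for
$t\geq T$.
\end{cor}

We turn to the lower bounds. Consider single integrators on the path
$0\to1\to\cdots\to N$, under the trigger \eqref{eq:trigger}, with
\begin{equation}
c_i=c,\qquad z_i(0)=c/2\quad(i\in\mathcal V),\qquad z_0(0)=0.
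\label{eq:hard}
\end{equation}
Call a leader \emph{regular} if it starts at zero, is continuously differentiable, and
is bounded together with its derivative. A \emph{causal protocol} assigns locally
absolutely continuous follower trajectories to every regular leader, in such a way that
$z_i$ on $[0,t]$ is determined by the broadcasts that follower $i$ receives in $[0,t)$.
The protocol may use exact time, unlimited memory, and full knowledge of the graph and
of \eqref{eq:hard}. For $v,U>0$, call it \emph{$(v,U)$-limited} if there is a time after
which $\abs{u_i}\leq U$ for all $i$ and all regular leaders with $\abs{\dot z_0}\leq v$.
Write
\[
\mathcal E:=\limsup_{t\to\infty}\max_{i\in\mathcal V}\abs{z_i(t)-z_0(t)}.
\]

\begin{thm}\label{thm:lower}
On the path with data \eqref{eq:hard}, every causal protocol has the following
properties.
\begin{enumerate}
\item[(a)] If it is $(v,U)$-limited, then some regular leader with
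$\abs{\dot z_0}\leq v$ yields
\begin{equation}
\mathcal E\geq c_0+\frac c2\left[1-\Bigl(\frac{U}{U+v}\Bigr)^{N-1}\right].
\label{eq:lower}
\end{equation}
\item[(b)] If it is $(v,U)$-limited, $E<2c_0+c/2$, and $N$ exceeds a constant depending
only on $E,c,c_0,v,U$, then some regular leader yields $\mathcal E\geq E$.
\item[(c)] No constant bounds $\sup_{t\geq0}\abs{z_1(t)-z_0(t)}$ for all regular leaders.
\end{enumerate}
\end{thm}

\begin{pf}
\emph{Delay along the path:} Fix $a_1,\ldots,a_{N-1}\in[0,c/2)$ and $a_N:=0$, and set
\[
\delta_1:=0,\qquad \delta_{j+1}:=\delta_j+\frac{c/2-a_j}{U}.
\]
Suppose that a leader with speed at most $v$ has been constructed up to a time at which
it is at rest at zero. By \eqref{eq:lattice}, its sample is then zero. Let $z_j^\circ$
be the follower trajectories that result if it stays there. Let $i$ be the smallest
index below $N$ such that $\abs{z_i^\circ(t)}>a_i$ for arbitrarily large $t$, and let
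$i:=N$ if there is none. We can choose an arbitrarily large $t'$ such that, with
$t^*:=t'-\delta_i$,
\[
\abs{z_i^\circ(t')}\geq a_i,\qquad
|z_j^\circ|\leq a_j\ \text{on }[t^*,\infty)\quad(j<i),
\]
and such that the input bound applies from $t^*$ on.

Consider any regular continuation of the leader, with speed at most $v$, whose next
broadcast is at $t^*$. We claim that $z_j=z_j^\circ$ on $[0,t^*+\delta_j]$ for
$j\leq i$. For $j=1$, this is causality. If the claim holds for some $j<i$, then both
$\abs{z_j}$ and $|z_j^\circ|$ are below $c/2$ on $[t^*+\delta_j,t^*+\delta_{j+1})$.
Since $\Lambda_j=c/2+c\Zint$, follower $j$ is silent on that interval in both runs.
Follower $j+1$ thus receives the same broadcasts before $t^*+\delta_{j+1}$, which proves
the claim for $j+1$. In particular, $z_i(t')=z_i^\circ(t')$.

Choose $\sigma\in\{-1,1\}$ with $\sigma z_i^\circ(t')\leq0$. Let the leader move
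monotonically, reach $\sigma c_0$ for the first time at $t^*$, and have velocity
$\sigma v$ on $[t^*,t']$. Then
\begin{equation}
\abs{z_i(t')-z_0(t')}\geq c_0+v\delta_i+a_i.
\label{eq:excursion}
\end{equation}
Afterwards, bring the leader back to rest at zero, with speed at most $v$ and without
exceeding $c_0+v\delta_N+1$ in magnitude. We repeat this excursion indefinitely, with
$t'\to\infty$. By causality, later excursions do not affect earlier ones. The result is
a regular leader with $\abs{\dot z_0}\leq v$.

\emph{Known speed:} Put $\varpi:=U/(U+v)$ and $a_j:=\frac c2(1-\varpi^{N-j})$. Then
\[
v(\delta_{j+1}-\delta_j)=\frac c2\,\frac vU\,\varpi^{N-j}=a_j-a_{j+1}.
\]
Hence, $v\delta_i+a_i=a_1$ for every $i$, and \eqref{eq:excursion} proves (a).

\emph{Unknown speed:} Choose $a\in[0,c/2)$ and $0<\eta<\min\{U,c_0\}$ with
$2c_0+a-2\eta\geq E$. Take $a_j:=a$ for $j<N$, and let $N$ be so large that
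$v\delta_N\geq c_0+c/2$. By \eqref{eq:excursion}, an excursion with $i=N$ gives an error
of at least $E$. When $i<N$, use a different excursion. The leader first reaches
$\sigma c_0$ at $t'$, rests there during $[t',t'+1]$, and returns to rest at zero, always
with speed at most $v$. Causality gives $z_i(t')=z_i^\circ(t')$, and so
$\sigma z_i(t'+\eta/U)\leq-a+\eta$.

Fix a continuously differentiable function $\psi$, supported in $[0,1]$, with
$0\leq\psi<c_0$ and $\psi(\eta/U)\geq c_0-\eta$. Once the whole leader is constructed,
add $\sigma\psi(t-t')$ on each of these rest intervals. The new leader is regular. It
produces the same broadcasts, and hence the same follower trajectories. At $t'+\eta/U$,
the error of follower $i$ is at least $2c_0+a-2\eta$, which proves (b).

\emph{Unbounded transients:} Let the leader climb in steps of height $c_0$, each from
rest to rest, so that it broadcasts at the end of each step. By continuity, if no
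broadcast follows the $j$th one, then $z_1$ changes by less than $2^{-j}$ during some
interval after it. Complete the next step within that interval, and stop after $n+1$
steps. Between the first and last broadcasts, $z_0-z_1$ increases by at least $nc_0-1$.
The leader is regular and $n$ is arbitrary, which proves (c).
\end{pf}

\begin{rem}\label{rem:sharp}
Consider single integrators with $c_i=c\leq c_0$. By Theorem~\ref{thm:main}, our protocol
is $(v,U)$-limited for every $v$, with $U$ independent of $N$. Among protocols with this
property, the two theorems determine the infimum of the steady-state errors that can be
guaranteed on all leader-rooted graphs and for all initial states. It is $c_0+c/2$ for
leaders with a known speed bound, and $2c_0+c/2$ for leaders whose speed bound is unknown.
The limit in \eqref{eq:lower} is approached geometrically: for $c_0=c$, $U=1.1v$, and
$N=8$, the right-hand side already exceeds $1.49c$. Theorem~\ref{thm:lower}(c) shows that
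some dependence of \eqref{eq:s_bound} on the leader is unavoidable. We claim no sharpness
for $c_i>c_0$.
\end{rem}

\begin{rem}\label{rem:comparison}
Let $c_q=c$, $\bar v_0\leq v_\star$, $T\leq c/(2v_\star)$, and $\varepsilon<0.1$. The
vector $\chi:=W^{-1}H\one_N$ solves $\chi_i=1+\sum_ja_{ij}\chi_j/h_i$. Thus, $\chi_i$ is
the mean number of steps in which the weighted random walk along reversed edges reaches
the leader from $i$, and $\chi_i\geq d_i$. Since $\bar s_i\geq\Delta_i=h_ic$, the
right-hand side of \eqref{eq:old_global} is at least
\[
2\|W^{-1}\Delta\|_2=2c\|\chi\|_2\geq2c\Bigl(\sum_id_i^2\Bigr)^{1/2}.
\]
For $t\geq T$, \eqref{eq:cor_tracking} gives $(3/2+4\varepsilon)c\sqrt N$, which is smaller
on every graph. If also $\ell_i\rho_i^0T\leq\varepsilon\Delta_i$, then
$\mu\abs{e_i(0)}\leq\rho_i+\varepsilon\Delta_i$, and \eqref{eq:cor_local} gives
$\abs{e_i}<\rho_i+(3/2+5\varepsilon)\Delta_i$. This improves \eqref{eq:old_local} at all
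times. We claim no improvement for the sampled disagreement $\hat e_i$, which our
controller does not use.
\end{rem}

\begin{rem}
The broadcast rate is also close to optimal. Suppose that a deterministic scheme, with any
trigger and any messages, eventually keeps $\abs{z_i-z_0}\leq E$, uniformly over all
$v$-Lipschitz leaders. Let $\Theta>E/v$. The continuations of a leader with velocities
$\pm v$ are more than $2E$ apart after time $\Theta$. For at least one of them, follower
$i$ must receive a message within that time. Iterating shows that the worst-case reception
rate is at least $v/E$. With $v_\star=v$ and $E=(3/2+4\varepsilon)c$,
Corollary~\ref{cor:equal} bounds the long-run broadcast rate of every node by
$v/c=(3/2+4\varepsilon)v/E$. On each link of a path, the rate is therefore within a factor
$3/2+4\varepsilon$ of that of any such scheme.
\end{rem}

\begin{rem}\label{rem:cost}
The depth still affects the required precision. At depth $d$, the windows and the
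performance function $\gamma_i$ scale as $d^{-2}$, so the timing and the local state
measurement must be correspondingly accurate. Some requirement of this kind is necessary
for the links. A fixed delay $h$ between consecutive followers of a path would allow $i=N$
and $\delta_N=(N-1)h$ in \eqref{eq:excursion}, and no network-independent bound could hold.
Also, the start-up bound \eqref{eq:start_speed} grows as $1/T$. A larger $T$ reduces it, at
the cost of a temporarily nonzero $s$.
\end{rem}

\section{Numerical Example}
\label{sec:example}

We evaluate the guarantees on the example of \citet{Gkesoulis2026}. The numbers for our
protocol are computed from Theorem~\ref{thm:main} and are not simulation results. Six single
integrators start at $2$, $-1$, $1.5$, $-2$, $0.8$, and $-1.5$, and follow
$z_0(t)=\sin(0.5t)$ for $30\,\mathrm{s}$. We take a common threshold $c$, $v_\star=0.5$,
$\varepsilon=0.04$, and $T=c/(2v_\star)$. Here, $J=3$ and $\sum_i\abs{x_i}=8.8$. The total
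variation of the leader is $10-\sin15<9.35$, so $\mathcal N_0(30)<9.35/c$.
Table~\ref{tab:bounds} lists the resulting bounds, which hold on every leader-rooted graph
on these nodes.

\begin{table}[!t]
\centering
\caption{Guaranteed bounds for six followers over $30\,\mathrm{s}$.}
\label{tab:bounds}
\begin{tabular}{lcc}
\toprule
&$c=0.01$&$c=0.06$\\
\midrule
Tracking error after $T$&$0.0166$&$0.0996$\\
Input magnitude after $T$&$0.54$&$0.54$\\
Input magnitude before $T$&$480$&$480$\\
Inter-event time after $T$ (s)&$0.017$&$0.106$\\
Post-initial broadcasts&$7454$&$1267$\\
\bottomrule
\end{tabular}
\end{table}

\citet{Gkesoulis2026} use a tree of depth two with $c=0.01$ and $\rho_i^\infty=0.08$, and
report $6934$ broadcasts. The tracking error bounds implied by \eqref{eq:old_local} are at
least $0.10$ at depth one and $0.20$ at depth two, although the realized errors may be
smaller. With the same threshold and a similar number of broadcasts, our guarantee is
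$0.0166$. A guarantee of $0.10$ needs fewer than a fifth of their broadcasts. Both choices
involve large inputs during the short start-up.

\section{Conclusion}
\label{sec:conclusion}

With a common clock, delay-free links, and a recognizable leader, send-on-delta broadcasting
lets scalar first-order followers track a leader with errors, inputs, and broadcast counts
that are bounded independently of the leader-rooted graph. For a common threshold and
network-independent follower speeds, the optimal steady-state accuracy of deterministic
protocols is $3/2$ thresholds when a bound on the leader's speed is known and $5/2$
thresholds when it is not. Whether these constants can be approached with drifting local
clocks remains open.

\end{document}
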